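# The Exact Price of Feedback in Learning under Distributional Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift budgets for closed-loop learning add exogenous motion to feedback-driven motion and control error up to constants. We determine the exact law for one-step-ahead forecasting under logarithmic loss. Let the data distribution move in any regular $d$-dimensional model, with root-mean-square Fisher–Rao speed $a$ from exogenous sources and $b$ from feedback. For slow drift, the minimax excess loss per step is asymptotic to $\frac12d^{2/3}\Phi(a,b)$, where $\Phi$ is explicit and does not depend on the model. One learner attains this value without knowing either speed. Pure feedback at speed $b$ costs exactly as much as exogenous drift at speed $\pi b/\sqrt3$. A small amount of feedback on top of exogenous drift converts at the different rate $\sqrt2$, so no additive budget is exact. The full price of pure feedback is forced by a deterministic environment that observes only $d$ moments of the deployed forecast. Finally, when only the Fisher–Rao path length $C$ over $T$ steps is bounded, the closed-loop minimax risk is $\frac12(2dC/T)^{2/3}$ up to a factor that tends to one with the dimension.

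## 1 Introduction

A deployed model can change the population it is meant to describe. The learner then faces two kinds of motion. One would have occurred whatever the data had been. The other is a response to past data and predictions, and it can depend on the learner's own sampling errors. This paper computes what each kind costs, separately and together.

### 1.1 Motivation

Zaichyk (2025) proposes to measure both kinds of motion in the Fisher–Rao metric and to combine them in a budget
$$C_T=\sum_{t=1}^T\bigl(d_t+\alpha\kappa_t^{(\mathcal M)}\bigr),$$
where $d_t$ is exogenous and $\kappa_t^{(\mathcal M)}$ is policy-sensitive. That paper shows that the gap between realized loss and average one-step-ahead risk has worst-case order $T^{-1/2}+C_T/T$. The weight $\alpha$ is a comparison constant in its theory and is fitted by regression in its experiments.

This proposal raises three questions. Does Fisher–Rao speed determine how well the next distribution can be learned? Is feedback more damaging than exogenous motion of the same speed? If so, is there a correct value of $\alpha$?

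Rates cannot answer these questions. On a compact set all Riemannian metrics are equivalent, and all positive values of $\alpha$ give equivalent budgets. The answers depend on the leading constant.

### 1.2 Conceptual View

We use the prequential criterion of Dawid (1984). Before observing $Z_t\sim p_{\theta_t}$, the learner announces a density $q_t$ and pays the excess logarithmic loss $\mathrm{KL}(p_{\theta_t}\|q_t)$. Such a forecast estimates the next risk of every predictor at once: by Pinsker's inequality, its squared error for any $[0,1]$-valued loss is at most half this divergence.

Our main result is that the minimax risk per step satisfies
$$\mathcal R_T(a,b)\sim\tfrac12d^{2/3}\Phi(a,b),\qquad \Phi(a,0)=\Bigl(\frac{12a^2}{\pi^2}\Bigr)^{1/3},\qquad \Phi(0,b)=(4b^2)^{1/3}.$$

The two sources act through different mechanisms. Exogenous drift must create new uncertainty, and the worst such drift is a band-limited random path. Feedback can amplify uncertainty that already exists, by moving the state away from the learner's estimate. When both are present, the worst environment couples the two mechanisms.

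### 1.3 Relation to Prior Frameworks

*Tracking and dynamic regret.* The exponent $2/3$ is well known (Baby and Wang, 2019; Cutler et al., 2023). For a scalar Gaussian target with bounded squared variation, Khodadadian (2026) gives upper and lower bounds that match up to constants. Li et al. (2026) determine the dimension dependence of exp-concave dynamic regret up to logarithms. Koolen et al. (2015) solve an exact game for square loss with adversarial observations and a penalized comparator. These results do not price the two sources of drift separately.

*Performative prediction.* Perdomo et al. (2020) model distributions that respond to the deployed predictor. Cutler et al. (2023) and Lee and Zrnic (2026) allow exogenous change as well, and prove tracking and regret guarantees.

*Minimax filtering and channel capacity.* This is the closest earlier work. Games between a causal filter and an independent signal go back to Yovits and Jackson (1955). No and Weissman (2014) identify minimax filtering regret in Gaussian and Poisson channels with capacity, with or without feedback. In the scalar Gaussian location model, differencing the data turns a speed constraint into a power constraint for a channel with moving-average noise. The two *endpoint* constants above can then be read off from Shannon's water-filling formula and from the feedback capacity found by Kim (2006a). Kim (2006b) used an equivalent channel to show that feedback can be worth more than a doubling of power. We claim no novelty for these capacity formulas.

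| Setting | Earlier result | This paper |
|---|---|---|
| Scalar Gaussian, one budget | Exact channel capacities | Recovered in the slow-drift limit |
| General regular model | Rates | Exact constants |
| Two separate budgets | Additive upper bounds | Exact trade-off |
| Path-length budget | Rates | Exact closed-loop constant as $d\to\infty$ |

Several of our techniques also have precedents. Inputs of the form "Gaussian signal plus filtered past noise" are due to Cover and Pombra (1989), and anticausal optimality conditions appear in Kim (2010). Our repelling environment is a bounded version of the scheme of Schalkwijk and Kailath (1966). We analyze it by the volume argument behind data-rate theorems (Nair and Evans, 2004; Elia, 2004). Using a Gaussian likelihood under non-Gaussian noise follows Lapidoth (1996). Lemmas 2 and 3 are standard coding arguments.

### 1.4 Contributions and Significance

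1. We solve the two-budget problem explicitly and prove that its value governs every regular model, against all learners and all nonlinear feedback rules (Theorem 1).
2. We compute the exchange rates between the two sources and show that no additive budget is exact (Corollary 1).
3. We show that an environment that sees only forecasts imposes the full price of pure feedback (Theorem 2).
4. We show that the same closed-loop constant governs the path-length budget in high dimension (Theorem 3).

Section 2 collects tools and Section 3 defines the problem. Section 4 constructs $\Phi$ and the optimal filter. Section 5 gives the theorems, and Section 6 discusses their scope. Longer proofs are in Appendix A.

## 2 Preliminaries and Lemmas

### 2.1 Regularity and local geometry

Let $\{p_\theta:\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure $\nu$, where $\Theta\subset\mathbb R^d$ is open and connected. Trajectories stay in a compact set $K\subset\Theta$ with nonempty interior. Write $I(\theta)$ for the Fisher information, $\|v\|_\theta^2=v^\top I(\theta)v$, and $d_F$ for the Fisher–Rao distance. The Euclidean norm is $|\cdot|$.

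**Assumption 1 (Regular model).** The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\nu)$ is continuously differentiable, $I(\theta)$ is nonsingular, and for every $\theta_0\in\Theta$,
$$\limsup_{\theta,\theta'\to\theta_0,\ \theta\ne\theta'}\frac{\mathrm{KL}(p_\theta\|p_{\theta'})}{\|\theta-\theta'\|_{\theta_0}^2}\le\frac12 .$$

This assumption is in force throughout. It covers regular minimal exponential families and their smooth curved subfamilies. It requires neither convexity nor global identifiability.

**Lemma 1 (Moment charts).** *Fix $\theta_0\in\Theta$ and $\epsilon\in(0,1/20]$, and put $A=I(\theta_0)^{1/2}$. There is a bounded $\mathbb R^d$-valued statistic $\phi$ such that $m(\theta)=\mathbb E_\theta\phi$ is a $C^1$ diffeomorphism near $\theta_0$, with $m(\theta_0)=0$. For all sufficiently small $r$, the following hold whenever $x=m(\theta)$ and $x'=m(\theta')$ lie in $\mathbb B=\{|x|\le r\}$.*

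1. *The eigenvalues of $\mathrm{Cov}_\theta\phi$ lie in $[1-\epsilon,1+\epsilon]$.*
2. *We have $|x'-x-A(\theta'-\theta)|\le\epsilon|x'-x|$. The numbers $|x'-x|$, $\|\theta'-\theta\|_\theta$ and $d_F(\theta,\theta')$ agree within a factor $1+\epsilon$. So do $|Av|$ and $\|v\|_\theta$ for every $v$.*
3. $\mathrm{KL}(p_\theta\|p_{\theta'})\le\frac{1+\epsilon}2|x-x'|^2$.
4. *For every density $q$ and every $|v|\le r$,*
$$\mathrm{KL}(p_\theta\|q)\ge v\cdot(x-\mathbb E_q\phi)-\tfrac{1+\epsilon}2|v|^2 .$$

The proof is in Appendix A.1. Within a chart we write $P_x=p_{m^{-1}(x)}$, and $\Pi$ denotes projection onto $\mathbb B$.

An *atlas* is a finite set of charts whose inner halves $m^{-1}\{|x|<r/2\}$ cover $K$. For each atlas there is $r_0>0$ such that going from an inner half to a point outside that chart covers distance at least $r_0$, in both the Euclidean and Fisher–Rao metrics.

### 2.2 Filtration and two coding lemmas

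The environment and the learner have independent random seeds $\Omega$ and $\Xi$. The forecast $q_t$ is any density determined by $(\Xi,Z_{<t})$. The state $\theta_t\in K$ is determined by $(\Omega,Z_{<t},q_{<t})$. With $\mathcal F_t=\sigma(\Omega,\Xi,Z_1,\dots,Z_t)$, we require $Z_t\mid\mathcal F_{t-1}\sim p_{\theta_t}$. The *prequential risk* is
$$\mathcal L_T=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(p_{\theta_t}\|q_t).$$

**Lemma 2 (Removing advice).** *Let $\pi$ be a law on a countable set of symbols. Let $\tilde q_t$ be a forecast determined by $Z_{<t}$ and symbols $\mathsf a_1,\dots,\mathsf a_t$. There is a deterministic learner, which receives no symbols, such that*
$$T\mathcal L_T\le\sum_{t=1}^T\mathbb E\bigl[\mathrm{KL}(p_{\theta_t}\|\tilde q_t)+\mathrm{KL}(\alpha_t\|\pi)\bigr].$$
*This holds for every environment and every adviser who draws $\mathsf a_t$ from a law $\alpha_t$ depending on $\mathcal F_{t-1}$ and the earlier symbols.*

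*Proof.* Let $Q$ be the joint law under which symbols are drawn from $\pi$ and $Z_t\sim\tilde q_t$. The learner forecasts the $Q$-conditional density of $Z_t$ given $Z_{<t}$. Condition on $\Omega$ and use the chain rule. The right side is the divergence of the true joint law from $Q$, and the left side is the divergence between their $Z$-marginals. Data processing gives the inequality. ∎

By the same argument, a mixture of countably many learners with weights $w_j$ has total risk at most $\log(1/w_j)$ above that of learner $j$.

**Lemma 3 (Change of measure).** *Let $J(\Omega,\Xi,z_1,\dots,z_T)$ be bounded below by a positive constant. Suppose $\mathbb E_\Omega J\le1$ for every fixed $(\Xi,z)$. Then $T\mathcal L_T\ge\mathbb E\log J(\Omega,\Xi,Z)$.*

*Proof.* For fixed $(\Xi,z)$ the forecasts do not depend on $\Omega$. Hence
$$\mathbb E\Bigl[J\prod_t\frac{q_t(Z_t)}{p_{\theta_t}(Z_t)}\Bigr]\le\mathbb E_\Xi\int(\mathbb E_\Omega J)\prod_tq_t(z_t)\,d\nu^{\otimes T}\le1.$$
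Apply Jensen's inequality. ∎

### 2.3 Causal filters

Let $\mathcal H$ consist of the functions that are analytic on $\operatorname{Re}s>0$, continuous on its closure, real on the positive axis, and $O(1/|s|)$ at infinity. On the axis $s=i\omega$, write $\langle F\rangle=\frac1{2\pi}\int_{\mathbb R}F\,d\omega$. For members of $\mathcal H$, closing the contour to the right gives
$$\langle F_1F_2\rangle=0,\qquad\langle2\operatorname{Re}F\rangle=\lim_{s\to\infty}sF(s),\tag{1}$$
where the second identity assumes that $F$ is analytic at infinity.

Let $z$ denote the backward shift. For $F\in\mathcal H$, the function $F_n=F(n(1-z))$ is analytic in the unit disc and continuous on its closure. It therefore defines a real causal filter.

At $z=e^{-i\omega/n}$ with $|\omega|\le\pi n$, the point $n(1-z)$ has modulus at least $2|\omega|/\pi$ and tends to $i\omega$. Thus
$$|F_n|\le\frac{C_F}{1+|\omega|},\qquad F_n\to F(i\omega)\ \text{ locally uniformly in }\omega.\tag{2}$$

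## 3 Problem Setup

We split each displacement additively, as in Example 1 of Zaichyk (2025).

**Definition 1 (Drift–feedback class).** An environment belongs to $\mathcal P_T(a,b)$ if
$$\theta_{t+1}=\theta_t+\eta_t+u_t,$$
where the whole sequence $(\eta_t)$ is determined by $\Omega$, each $u_t$ is $\mathcal F_t$-measurable, and
$$\frac1T\sum_{t=1}^T\mathbb E\|\eta_t\|_{\theta_t}^2\le a^2,\qquad\frac1T\sum_{t=1}^T\mathbb E\|u_t\|_{\theta_t}^2\le b^2 .$$

Exogenous motion is thus fixed before any data are drawn. Every displacement that depends on the data is charged to feedback, including dependence through the state or the forecasts. The learner observes neither component. The minimax risk is
$$\mathcal R_T(a,b)=\inf_{\text{learners}}\ \sup_{\mathcal P_T(a,b)}\mathcal L_T .$$
The split refers to coordinates, but Theorem 1 gives the same limit in every parametrization.

We also consider the path length $\mathcal A_T=\sum_{t\le T}d_F(\theta_t,\theta_{t+1})$, which $C_T$ controls up to a second-order remainder. Let $\mathcal R_T^{\rm len}(\delta)$ be the minimax risk over all environments with $\mathbb E\mathcal A_T\le\delta T$.

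Asymptotic statements about risk refer to $\delta\to0$ and hold uniformly over $T\ge\delta^{-3}$, with the model fixed.

## 4 Quantifying Drift and Feedback

### 4.1 The Price Function

For $c>0$ and $\kappa\ge0$, put
$$\sigma_\kappa=\frac2\pi\Bigl(c+\kappa\arctan\frac\kappa c\Bigr),\qquad\Gamma=\frac{2c^3}{3\pi}.$$
Since $\sigma_\kappa$ increases with $\kappa$, each $k>0$ determines a unique $g\in(0,k)$ with
$$\sigma_g+g=\sigma_k.\tag{3}$$
Define
$$\boxed{\ \Phi(a,b)=\inf_{c,k>0}\Bigl\{\frac{a^2}{c^2+g^2}+\frac{b^2}{k^2-g^2}+\frac23\sigma_k\Bigr\}.\ }\tag{4}$$
This function is nondecreasing in each argument and homogeneous of degree $2/3$. The optimal parameters will turn out to solve
$$a^2=\Gamma\,\frac{c^2+g^2}{c^2+k^2},\qquad b^2=(k^2-g^2)\Bigl(\frac{\sigma_k}3-\frac\Gamma{c^2+k^2}\Bigr).\tag{5}$$

**Lemma 4 (Candidate values).** *For $a,b>0$, equations (5) have a solution, and any solution gives $\Phi(a,b)\le\sigma_k$. Moreover,*
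$$\Phi(a,0)\le(12a^2/\pi^2)^{1/3},\qquad\Phi(0,b)\le(4b^2)^{1/3}.$$

*Proof.* The ratio $b/a$ given by (5) is positive and continuous in $(c,k)$. It tends to $0$ when $c=1$ and $k\to0$. It tends to infinity when $k=1$ and $c\to0$, because then $g\to1/2$, $a\to0$ and $b\to1/2$. Scaling $(c,k)$ now gives every positive pair $(a,b)$. At a solution, the braces in (4) equal $\sigma_k$.

For $b=0$, choose $c$ with $\Gamma=a^2$ and let $k\to0$. The braces tend to $\sigma_0=(12a^2/\pi^2)^{1/3}$. For $a=0$, choose $k^3=4b^2$ and let $c\to0$. The braces tend to $k$. ∎

### 4.2 A Saddle Point

In the next lemma, $H$ is the learner's filter. The environment uses a random velocity with spectrum $S$ and responds to observation noise through $U$. The function $L$ is a multiplier for the constraint that feedback cannot anticipate noise.

**Lemma 5 (Saddle point).** *Fix $c,k>0$ and put*
$$\mu=\frac1{k^2-g^2},\qquad S(\omega)=\frac{c^2+k^2}{c^2+g^2}(c^2-\omega^2)_+ .$$
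*There are $W,U,L\in\mathcal H$ such that $H=1-sW$ and $G=WU-H$ belong to $\mathcal H$ and, on $s=i\omega$,*
$$|W|^{-2}=k^2+\max(\omega^2,c^2)=|s+U|^2+S,\tag{6}$$
$$\overline WG-\mu U=\overline L,\tag{7}$$
$$\mu\langle|U|^2\rangle=\frac{\sigma_k}3-\frac\Gamma{c^2+g^2},\qquad\langle|G|^2\rangle=\sigma_k-\frac\Gamma{c^2+g^2},\tag{8}$$
$$\Bigl\langle\log\frac{k^2+\max(\omega^2,c^2)}{\omega^2}\Bigr\rangle=\sigma_k.\tag{9}$$

Appendix A.2 constructs these functions explicitly.

### 4.3 From Motion to Forecast Error

Suppose that $Y_t=x_t+\xi_t$ and $x_{t+1}-x_t=\eta_t+u_t$, with $x_t=x_0$ and $\xi_t=0$ for $t\le0$. Consider the predictor
$$\hat x_{t+1}=x_0+\bigl(H_n(Y-x_0)\bigr)_t.\tag{10}$$
Since $1-H_n=n(1-z)W_n$, its error $e=x-\hat x$ is
$$e_{t+1}=\bigl(n\widetilde W_n(\eta+u)-H_n\xi\bigr)_t,\qquad\widetilde W_n=n^{-1}+zW_n.\tag{11}$$

**Lemma 6 (Filter inequality).** *Let $\eta,u,\xi$ be square-integrable $\mathbb R^d$-valued sequences supported on a fixed finite interval. Suppose $\eta$ is deterministic, $u$ is adapted, and $\xi$ is a martingale difference sequence. With $\|\cdot\|$ the $\ell^2$ norm over time, the sequence (11) satisfies*
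$$\mathbb E\|e\|^2\le(1+o(1))\Bigl\{\frac{n^2\|\eta\|^2}{c^2+g^2}+\frac{n^2\,\mathbb E\|u\|^2}{k^2-g^2}+\frac{2\sigma_k}{3n}\mathbb E\|\xi\|^2\Bigr\}$$
*as $n\to\infty$. The $o(1)$ term depends only on $n,c,k$.*

*Proof.* We treat the mean and the fluctuation separately. By (6) and the maximum principle, $|\widetilde W_n|\le(c^2+k^2)^{-1/2}+n^{-1}$. Cauchy–Schwarz then gives
$$\|\mathbb Ee\|^2\le(1+o(1))\frac{n^2\|\eta+\mathbb Eu\|^2}{c^2+k^2}\le(1+o(1))\,n^2\Bigl(\frac{\|\eta\|^2}{c^2+g^2}+\mu\|\mathbb Eu\|^2\Bigr).$$

For large $n$, the difference $\mu-|\widetilde W_n|^2$ is bounded below by a positive constant. Completing the square at each frequency gives, for all $X,Y\in\mathbb C$,
$$|\widetilde W_nX-H_nY|^2-\mu|X|^2-2\operatorname{Re}(zL_nX\overline Y)\le Q_n|Y|^2,\tag{12}$$
with optimal constant
$$Q_n=|H_n|^2+\frac{|\widetilde W_n\overline{H_n}+zL_n|^2}{\mu-|\widetilde W_n|^2}.$$

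Put $u^\circ=u-\mathbb Eu$. Apply (12) coordinatewise to the Fourier transforms of $nu^\circ$ and $\xi$, integrate, and take expectations. The cross term vanishes, because $(zL_nu^\circ)_t$ is $\mathcal F_{t-1}$-measurable. The transform of $\xi$ has mean square $\mathbb E\|\xi\|^2$ at every frequency. Hence
$$\mathbb E\|e-\mathbb Ee\|^2\le\mu n^2\,\mathbb E\|u^\circ\|^2+\mathbb E\|\xi\|^2\int_{-\pi}^\pi Q_n(e^{-i\lambda})\frac{d\lambda}{2\pi}.$$

By (2) and dominated convergence, $n$ times the integral tends to $\langle Q\rangle$. Here $Q$ is the optimal constant in (12) with $(W,H,L)$ in place of $(\widetilde W_n,H_n,zL_n)$. Equation (7) says that the maximizer in this limiting problem is $X=UY$. Therefore
$$Q=|G|^2-\mu|U|^2-2\operatorname{Re}(LU),$$
and (1) and (8) give $\langle Q\rangle=2\sigma_k/3$. Adding the two bounds proves the lemma. ∎

## 5 Theoretical Results

### 5.1 The Drift–Feedback Law

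**Theorem 1 (Exact minimax risk).** *For every $a,b\ge0$, not both zero,*
$$\mathcal R_T(\delta a,\delta b)=(1+o(1))\,\tfrac12(d\delta)^{2/3}\,\Phi(a,b).$$
*All three inequalities in Lemma 4 are equalities. A single learner, depending only on the model and on $K$, attains this asymptotic risk for every $(a,b)$.*

*Proof (see Appendices A.3 and A.4).* Appendix A.3 runs the filter (10) in moment charts and proves the upper bound with constant $\Phi(a,b)$. Appendix A.4 proves the lower bound for $a>0$, and Theorem 2 below proves it for $a=0$. In each case the lower-bound constant is the candidate value in Lemma 4. That value is at least $\Phi(a,b)$, so the two must coincide. ∎

**Interpretation.** Once speed is measured in Fisher units, the model enters the leading term only through its dimension. Its curvature, its tails and the size of $K$ have no effect at this order. This gives Fisher–Rao speed an exact operational meaning.

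To compare the two sources, define the *equivalent exogenous speed* $\Psi(a,b)$ by $\Phi(\Psi,0)=\Phi(a,b)$. Thus $\Psi^2=\pi^2\Phi^3/12$.

**Corollary 1 (Exchange rates).** *We have $\Psi(0,b)=\pi b/\sqrt3$. Moreover, as $b\to0$ and $a\to0$ respectively,*
$$\Psi(1,b)=1+\sqrt2\,b+O(b^2),\qquad\Psi(a,1)=\frac\pi{\sqrt3}+O(a^2).$$
*There is no $\alpha\ge0$ for which $\Phi(a,b)$ is a function of $a+\alpha b$.*

*Proof.* The first identity follows from $\Phi(0,b)^3=4b^2$.

For the first expansion, take $c=1$ and $k\to0$ in (5). Equation (3) gives $g=O(k^2)$, so
$$a^2=\Gamma\bigl(1-k^2+O(k^4)\bigr),\quad b^2=2\Gamma k^4\bigl(1+O(k^2)\bigr),\quad\Psi^2=\Gamma\bigl(1+3k^2+O(k^4)\bigr).$$
Hence $\Psi/a=1+2k^2+O(k^4)$ and $b/a=\sqrt2k^2+O(k^4)$. Now use homogeneity.

For the second expansion, let $c\to0$ in (4) with $k^3=4$. This gives $\Phi(0,1)\le\Phi(a,1)\le\Phi(0,1)+4a^2/k^2$.

Finally, an additive law would force $\Psi=a+\alpha b$, and hence both $\alpha=\pi/\sqrt3$ and $\alpha=\sqrt2$. ∎

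**Interpretation.** At equal speed, feedback raises the minimax risk by the factor $(\pi^2/3)^{1/3}\approx1.49$. A little feedback has a first-order cost when exogenous drift dominates. A little exogenous drift has no first-order cost when feedback dominates. Additive budgets remain valid as upper bounds, but they cannot express this asymmetry.

### 5.2 Feedback through the Forecast Alone

Definition 1 lets the environment see past data. A performative environment sees only what the learner deploys, so a learner might hope to conceal its errors by randomizing or delaying its updates. The next result shows that this cannot improve the constant.

**Theorem 2 (Performative speed limit).** *For every $\epsilon>0$ there is a bounded $\mathbb R^d$-valued statistic $\phi$ with the following property. For every sufficiently small $\gamma>0$, there are a deterministic map $F$ and a law for $\theta_1$ such that the environment*
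$$\theta_{t+1}=F(\theta_t,\mathbb E_{q_t}\phi)$$
*satisfies, for every learner and every $T\ge1$,*
$$\mathcal L_T\ge(1-\epsilon)d\gamma,\qquad\frac1T\sum_{t=1}^T\mathbb E\|\theta_{t+1}-\theta_t\|_{\theta_t}^2\le(2+\epsilon)\gamma^2\mathcal L_T+\frac\gamma T.\tag{13}$$
*These environments, frozen after a deterministic time, suffice to force*
$$\mathcal R_T(0,\delta)\ge(1-o(1))\tfrac12(2d\delta)^{2/3}.$$

*Proof.* It suffices to prove (13) with an absolute multiple of $\epsilon$ in place of $\epsilon$.

*Construction.* Take a chart contained in $K$ with $r\le1$. Let $\psi$ be projection onto the ball of radius $\epsilon r$ about the origin. Put $\hat x_t=\mathbb E_{q_t}\phi$ and $\psi_t=\psi(x_t-\hat x_t)$. Draw $x_1$ uniformly from $\mathbb B$, and set
$$x_{t+1}=(1-\epsilon\gamma)x_t+\gamma\psi_t,\qquad\theta_t=m^{-1}(x_t).\tag{14}$$
This recursion maps $\mathbb B$ into itself. Since $\psi(e)\cdot e\ge|\psi(e)|^2$, Lemma 1(4) with $v=\psi_t$ gives
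$$\mathrm{KL}(p_{\theta_t}\|q_t)\ge\tfrac{1-\epsilon}2|\psi_t|^2.\tag{15}$$

*Volume expansion.* For fixed $\hat x_t$, the map (14) is the Lipschitz gradient of a strongly convex function, so it is injective. Almost everywhere, its Jacobian is at least
$$j_t=\begin{cases}(1+\gamma-\epsilon\gamma)^d,&|x_t-\hat x_t|<\epsilon r,\\(1-\epsilon\gamma)^d,&\text{otherwise.}\end{cases}$$
By the area formula, $\int_{\mathbb B}j_t\,h(x_{t+1})\,dx_t\le\int_{\mathbb B}h$ for every $h\ge0$.

Fixing $\Xi$ and the data fixes every $\hat x_t$. Iterating the last inequality therefore shows that $J=\prod_tj_t$ has mean at most one over $x_1$. Lemma 3 yields
$$\mathcal L_T\ge d\log(1+\gamma-\epsilon\gamma)-\frac{2d\gamma}T\sum_t\Pr\bigl(|x_t-\hat x_t|\ge\epsilon r\bigr).$$
By (15) and Markov's inequality, the subtracted term is at most $10d\gamma\mathcal L_T/(\epsilon r)^2$. For small $\gamma$ we obtain $\mathcal L_T\ge(1-2\epsilon)d\gamma$.

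*Speed.* With $\Delta_t=x_{t+1}-x_t$,
$$\gamma^2|\psi_t|^2=|\Delta_t+\epsilon\gamma x_t|^2\ge(1-\epsilon\gamma)|\Delta_t|^2+\epsilon\gamma\bigl(|x_{t+1}|^2-|x_t|^2\bigr).$$
Summing over $t$ and applying (15) and Lemma 1(2) proves the second inequality in (13).

*Budget.* Choose $\gamma$ with $2d\gamma^3=\delta^2$, so that $d\gamma=\frac12(2d\delta)^{2/3}$. Fix a learner. If the environment belongs to $\mathcal P_T(0,\delta)$, the first inequality in (13) gives the claim.

Otherwise, let $T'\le T$ be the first index at which the sum of expected squared steps exceeds $T\delta^2$. Freeze the state at $\theta_{T'}$. The frozen environment respects the budget, and its first $T'$ rounds are unchanged. The second inequality in (13) gives
$$T\mathcal L_T\ge T'\mathcal L_{T'}\ge\frac{2d\gamma T-\gamma^{-1}}{2+\epsilon}.$$
Since $T\gamma^2\to\infty$ and $\epsilon$ is arbitrary, the claim follows. ∎

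**Interpretation.** The learner may know $F$ exactly, and no randomness enters the dynamics except through $\theta_1$ and the forecasts. An accurate forecast keeps the state in the region where $F$ expands volume. The learner must then pay that expansion rate in logarithmic loss at every step.

### 5.3 The Path-Length Budget

A length budget permits jumps that a mean-square budget excludes. In high dimension this freedom does not change the closed-loop constant.

**Theorem 3 (Path-length law).** *There is an absolute constant $C$ such that*
$$1-o(1)\le\frac{\mathcal R_T^{\rm len}(\delta)}{\frac12(2d\delta)^{2/3}}\le1+C\Bigl(\frac{\log2d}d\Bigr)^{1/3}+o(1).$$

*Proof (see Appendix A.5).* The environments of Theorem 2 stay in one chart. By Cauchy–Schwarz and Lemma 1(2), their expected length is at most $(1+\epsilon)\delta T$. Rescaling $\delta$ and letting $\epsilon\to0$ gives the lower bound. The upper bound, proved in the appendix, matches the step size to the current squared error. ∎

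**Interpretation.** A closed-loop length budget $C_T=\delta T$ costs $2^{-1/3}d^{2/3}T^{1/3}C_T^{2/3}$ nats in total, up to the displayed factor. In every dimension, the bounds have no logarithmic gap.

### 5.4 The Gaussian Location Model

In the simplest model, a familiar algorithm attains the feedback constant.

**Corollary 2 (Natural gradient is minimax under feedback).** *Let $p_\theta=N(\theta,I_d)$ and $R=(2d\delta)^{1/3}$. Starting in $K$, forecast $p_{\hat\theta_t}$, where*
$$\hat\theta_{t+1}=\hat\theta_t+\kappa(Z_t-\hat\theta_t),\qquad\kappa=R^2/d.$$
*This learner is asymptotically minimax over $\mathcal P_T(0,\delta)$, including the constant.*

*Proof.* With $\xi_t=Z_t-\theta_t$, the error satisfies $e_{t+1}=(1-\kappa)e_t-\kappa\xi_t+u_t$. Put $X^2=T^{-1}\sum_t\mathbb E|e_t|^2=2\mathcal L_T$. Minkowski's inequality gives
$$X\le\sqrt{(1-\kappa)^2X^2+\kappa^2d}+\delta+O(T^{-1/2}).$$
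Thus $y=X/R$ satisfies $(2-\kappa)y^2\le(1+o(1))y+1$, so $y\le1+o(1)$. This matches Theorem 2. ∎

## 6 Discussion and Outlook

For prequential forecasting, the three questions of Section 1.1 now have answers. The two Fisher–Rao speeds and the dimension determine the asymptotic minimax risk. Feedback is strictly more costly than exogenous motion. No single weight $\alpha$ is correct, and $\Phi$ replaces the additive budget. The same law applies to the output of any monitoring channel whose induced family satisfies Assumption 1, with speeds measured in that family.

The results have four limitations. They are asymptotic for a fixed model. The learner in Theorem 1 is a mixture, and we make no claim about its computational cost. The path-length constant is identified only as the dimension grows. Finally, when both $a$ and $b$ are positive, our least favorable environment observes past data. Whether forecasts alone suffice in that case remains open.

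## Appendix A: Proofs

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the model and on all fixed parameters. They do not depend on $\delta$, $T$ or the opposing strategy. Constants in expressions $C\epsilon$ do not depend on $\epsilon$.

### A.1 Proof of Lemma 1 (Moment charts)

Let $\dot\ell$ be the score at $\theta_0$. For bounded $\phi$, Assumption 1 makes $\mathbb E_\theta\phi$ continuously differentiable, with derivative $\mathbb E_{\theta_0}[\phi\dot\ell^\top]$ at $\theta_0$. It also makes $\mathrm{Cov}_\theta\phi$ and $I(\theta)$ continuous.

Put $\dot\ell_M=\dot\ell\,\mathbf 1\{|\dot\ell|\le M\}$ and, for large $M$, define
$$\phi=A\bigl(\mathbb E_{\theta_0}[\dot\ell_M\dot\ell^\top]\bigr)^{-1}\bigl(\dot\ell_M-\mathbb E_{\theta_0}\dot\ell_M\bigr).$$
Then $m(\theta_0)=0$ and $Dm(\theta_0)=A$. As $M\to\infty$, $\mathrm{Cov}_{\theta_0}\phi$ tends to the identity. Fix $M$ so that it is within $\epsilon/4$ in operator norm. The inverse function theorem, continuity and Assumption 1 give items 1–3 for small $r$.

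For item 4, put $f=v\cdot(\phi-x)$, which is uniformly $O(r)$. The Gibbs variational inequality gives
$$\mathrm{KL}(p_\theta\|q)\ge\mathbb E_\theta\log(1+f)-\log\mathbb E_q(1+f)\ge-\bigl(\tfrac12+O(r)\bigr)\mathbb E_\theta f^2-\mathbb E_qf.$$
For small $r$ we have $\mathbb E_\theta f^2\le(1+\epsilon/2)|v|^2$, and the claim follows. ∎

### A.2 Proof of Lemma 5 (Saddle point)

**Spectral factors.** For $\kappa>0$, define
$$\ell_\kappa(\omega)=\log\frac{\kappa^2+\max(\omega^2,c^2)}{\kappa^2+\omega^2},\qquad O_\kappa(s)=(s+\kappa)\exp\Bigl(\frac1{2\pi}\int\frac{\ell_\kappa(\omega)}{s-i\omega}\,d\omega\Bigr).$$
The function $\ell_\kappa$ is even, Lipschitz and supported on $[-c,c]$. The exponent is therefore analytic at infinity and extends continuously to the imaginary axis, where its real part is $\ell_\kappa/2$. Thus $O_\kappa$ has no zeros in the closed right half-plane, is real on the positive axis, and satisfies
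$$|O_\kappa(i\omega)|^2=\kappa^2+\max(\omega^2,c^2).$$

Integration by parts gives
$$\langle\ell_\kappa\rangle=\frac2\pi\Bigl(c-\kappa\arctan\frac c\kappa\Bigr)=\sigma_\kappa-\kappa,\qquad\langle\omega^2\ell_\kappa\rangle=\frac{\Gamma-\kappa^2\langle\ell_\kappa\rangle}3.$$
Since $\langle\log(1+k^2/\omega^2)\rangle=k$, the first identity proves (9). Expanding at infinity gives
$$\log\frac{O_\kappa(s)}s=\frac{\sigma_\kappa}s-\frac{\kappa^2}{2s^2}+\frac{\kappa^2\sigma_\kappa-\Gamma}{3s^3}+O(s^{-4}).\tag{16}$$

**The three functions.** Set
$$W=\frac1{O_k},\qquad U=(s-g)\frac{O_k}{O_g}-s,\qquad L=\mu\Bigl[(s+g)\frac{O_g}{O_k}-s\Bigr]-W.$$
Then $G=(s-g)/O_g-1$. By (16), the functions $W,H,G$ belong to $\mathcal H$. The constant terms of $U$ and $L$ at infinity are multiples of $\sigma_k-\sigma_g-g$, which vanishes by (3). Hence $U,L\in\mathcal H$.

Taking moduli gives (6). On the axis, $1-\mu|O_k|^2=-\mu|O_g|^2$ and $\bar s=-s$. Therefore
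$$\overline WG-\mu U=\frac{(s-g)(1-\mu|O_k|^2)}{\overline{O_k}\,O_g}-\overline W+\mu s=-\mu(s-g)\frac{\overline{O_g}}{\overline{O_k}}-\overline W+\mu s=\overline L,$$
which is (7).

**Norms.** We have
$$|G|^2=|1+G|^2-1-2\operatorname{Re}G=-\frac{(c^2-\omega^2)_+}{c^2+g^2}-2\operatorname{Re}G.$$
Here $\langle(c^2-\omega^2)_+\rangle=\Gamma$ and $sG\to-(g+\sigma_g)=-\sigma_k$. So (1) gives the second identity in (8).

Next, (3) and (16) imply
$$\log\Bigl(1+\frac Us\Bigr)=-\frac{k^2}{2s^2}+\frac{(k^2-g^2)\sigma_k}{3s^3}+O(s^{-4}).$$
Thus $F=sU+k^2/2$ belongs to $\mathcal H$, and $sF\to(k^2-g^2)\sigma_k/3$. Expanding $|s+U|^2$ in (6) gives
$$|U|^2=2\operatorname{Re}F+(c^2-\omega^2)_+-S.$$
Integrating and using (1) proves the first identity in (8). ∎

### A.3 Proof of Theorem 1 (Upper bound)

Fix $c,k,\epsilon$ and an atlas. Put $n=\lceil d^{1/3}\delta^{-2/3}\rceil$, so that
$$\delta^2\sim d/n^3,\qquad(d\delta)^{2/3}\sim d/n.$$
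Divide time into blocks of length $N=\lceil n^{5/4}\rceil$; the last block may be shorter. For each block, let $\mathcal E=\sum(|\eta_t|^2+|u_t|^2)$, summed over that block. Averaged over blocks, $\mathbb E\mathcal E=O(n^{-7/4})$. The target risk per block has order $N/n\sim n^{1/4}$, so any cost $o(n^{1/4})$ per block is negligible.

**The advised forecaster.** A symbol is either silence or a message. A message names a chart, a point $x_0\in n^{-1}\mathbb Z^d\cap\mathbb B$, and one of two modes.

- In *filter* mode, the forecaster restarts (10) from $x_0$ with $Y_t=\phi(Z_t)$ and forecasts $P_{\Pi\hat x_t}$.
- In *hold* mode, it forecasts $P_{x_0}$.

The prior gives silence probability $1-n^{-2}$ and is uniform on messages. In Lemma 2, silence then costs at most $2n^{-2}$ and a message costs $O(\log n)$.

**The adviser.** Every message names a chart whose inner half contains the current state, and the grid point nearest that state.

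At the start of a block, the adviser checks whether $\sum|\eta_t|^2\le n^{-3/2}$ over the block. This is determined by $\Omega$. If the inequality holds, the adviser sends a filter message and *abandons* the block when the state first leaves the chart. Otherwise it abandons the block at once.

On abandonment it sends a hold message. For the rest of the block, it sends another whenever the state is more than $n^{-1/2}$ from its position at the previous message.

**Abandoned rounds.** Leaving the chart requires $\mathcal E\ge r_0^2/(2N)$. For large $n$, either kind of abandonment therefore implies $\mathcal E>n^{-3/2}$. By Markov's inequality, the expected fraction of abandoned blocks is $O(n^{-1/4})$.

A round in hold mode has risk $O(1/n)$ by Lemma 1(3). These rounds thus cost $O(1)$ per block on average. An abandoned block contains at most $1+\sqrt{2nN\mathcal E}$ hold messages. By Cauchy–Schwarz, the mean number of messages per block is $O(n^{1/8})$, at cost $O(n^{1/8}\log n)$. All these costs are negligible.

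**Filtered rounds.** Consider a block that starts in filter mode. Number its rounds $1,\dots,N$ and condition on $\mathcal F_0$. The chart and the sequence $(\eta_t)$ are now deterministic. Let $\tau$ be the first round at which the state is outside the chart, and write $x_t=m(\theta_t)$ for $1\le t<\tau$. Define
$$\begin{aligned}\xi_t&=\mathbf 1\{t<\tau\}\,(\phi(Z_t)-x_t),&&1\le t\le N,\\ \eta'_t&=A\eta_t,\qquad u'_t=\mathbf 1\{t+1<\tau\}\,(x_{t+1}-x_t-A\eta_t),&&1\le t<N.\end{aligned}$$
Put $u'_0=x_1-x_0$ and set all other entries to zero.

Since $\theta_{t+1}$ is $\mathcal F_t$-measurable, $(\eta',u',\xi)$ satisfies the hypotheses of Lemma 6. Before $\tau$, the corresponding sequence (11) is the actual filter error. Lemma 1 gives
$$\mathbb E\|\xi\|^2\le(1+\epsilon)dN,$$
$$\|u'\|^2\le(1+C\epsilon)\sum\|u_t\|_{\theta_t}^2+C\epsilon\sum\|\eta_t\|_{\theta_t}^2+O(n^{-2}),$$
$$\|\eta'\|^2\le(1+C\epsilon)\sum\|\eta_t\|_{\theta_t}^2+O(n^{-3/2})\,\mathbf 1\{\tau\le N\}.$$
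The final term is $O(n^{-1/4}\mathcal E)$, because $\mathbf 1\{\tau\le N\}\le2N\mathcal E/r_0^2$. After multiplication by $n^2$, both remainders average $O(1)$ per block.

Projection does not increase the error. Summing over blocks and applying Lemmas 1(3), 2 and 6, we obtain
$$\mathcal L_T\le(1+C\epsilon+o(1))\,\frac d{2n}\Bigl\{\frac{a^2}{c^2+g^2}+\frac{b^2}{k^2-g^2}+\frac23\sigma_k\Bigr\},$$
where $C$ depends only on $a,b,c,k$.

**Adaptation.** The learner just constructed depends only on $(c,k,\epsilon,n)$. Enumerate the rational triples $(c,k,\epsilon)$ by $j$, and mix over $(j,n)$ with weights proportional to $2^{-j}n^{-2}$. For fixed $j$, the extra risk is $O(T^{-1}\log n)=o(1/n)$. Letting $\epsilon\to0$ and optimizing over $(c,k)$ gives the constant $\Phi(a,b)$ for this single mixture. ∎

### A.4 Proof of Theorem 1 (Lower bound for $a>0$)

If $b>0$, choose $(c,k)$ solving (5). If $b=0$, choose $c$ with $\Gamma=a^2$, and take $k=g=0$, $U=0$ and $S=(c^2-\omega^2)_+$. In that case (9) and the second equality in (6) hold by direct calculation.

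Put $\rho=(k^2-g^2)/(c^2+k^2)$. In both cases, using (5) and (8) when $b>0$,
$$(1-\rho)^2\langle S\rangle=a^2,\qquad\rho^2\langle S\rangle+\langle|U|^2\rangle=b^2.\tag{17}$$

**The environment.** Fix $\epsilon$, a chart contained in $K$, and $\beta\in(0,c/2)$. Put $B=U/(s+\beta)\in\mathcal H$. Take $n$ as in Appendix A.3 and use blocks of length $N=n^3=o(T)$.

Each block has its own independent seed, made of two independent parts. The first is a sequence of standard Gaussian vectors $(\xi_t)_{t\le0}$. The second is a centered stationary Gaussian sequence $(V_t)$ with independent coordinates, each having spectral density
$$\frac{S(n\lambda)}{(n\lambda)^2+\beta^2}\quad\text{with respect to }\frac{d\lambda}{2\pi}\text{ on }[-\pi,\pi].$$
For $t=1,\dots,N$, define recursively
$$x_t=V_t+(zB_n\xi)_t,\qquad\theta_t=m^{-1}(\Pi x_t),\qquad\xi_t=\phi(Z_t)-\Pi x_t.$$
Given the seed, $(\xi_t)_{t\ge1}$ is a bounded martingale difference sequence. Its conditional covariances have eigenvalues in $[1-\epsilon,1+\epsilon]$.

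Both the variance of $V_t$ and, by (2), the sum of squared coefficients of $B_n$ are $O(1/n)$. Let $\mathcal G$ be the event that $x_t\in\mathbb B$ throughout the block. Gaussian tails and Azuma's inequality show that $\Pr(\mathcal G^c)$ is exponentially small in $n$.

**The budgets.** Within a block,
$$x_{t+1}-x_t=(V_{t+1}-V_t)+\bigl((1-z)B_n\xi\bigr)_t.$$
The two terms are uncorrelated. The first has mean square at most $dn^{-3}\langle S\rangle$. Since $|(1-z)B_n|\le|U_n|/n$, the second has mean square at most $(1+\epsilon+o(1))dn^{-3}\langle|U|^2\rangle$.

If $b=0$, the path is determined by the seeds, and we count all motion as exogenous.

If $b>0$, put $\eta_t=(1-\rho)A^{-1}(V_{t+1}-V_t)$ within blocks and $\eta_t=0$ between blocks. Let $u_t$ be the remaining displacement. On $\mathcal G$, Lemma 1(2) shows that $Au_t$ differs from
$$\rho(V_{t+1}-V_t)+\bigl((1-z)B_n\xi\bigr)_t$$
by at most $\epsilon|x_{t+1}-x_t|$.

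The contribution of $\mathcal G^c$ is exponentially small, by Cauchy–Schwarz. A jump between blocks has mean square $O(1/n)=o(N/n^3)$. By (17), for small $\delta$ the environment therefore belongs to
$$\mathcal P_T\bigl((1+C\epsilon)\delta a,\ (1+C\epsilon)\delta b\bigr),\tag{18}$$
where $C$ depends only on $(a,b)$.

**A Gaussian likelihood ratio.** Put $Y_t=x_t+\xi_t$. In the *reference model*, all the $\xi_t$ are independent standard Gaussian vectors. There, the coordinates of $Y$ are independent and stationary, with spectral density
$$f_n(\lambda)=\frac{S(n\lambda)}{(n\lambda)^2+\beta^2}+|1+zB_n|^2,\qquad z=e^{-i\lambda}.$$
Write $\Omega$ for the block seed. Let $\iota(\Omega,y)$ be the logarithm of the ratio between the reference density of $(Y_1,\dots,Y_N)$ given $\Omega$ and its marginal reference density. Then $\mathbb E_\Omega e^{\iota(\Omega,y)}=1$ for every $y$.

Let $\hat Y_t$ be the reference linear predictor of $Y_t$ from $Y_1,\dots,Y_{t-1}$. Put $e_t=x_t-\hat Y_t$, and let $v_t=O(1/n)$ be the reference variance of one coordinate of $e_t$. Factoring both Gaussian densities sequentially gives the algebraic identity
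$$\iota(\Omega,Y)=\frac12\sum_{t=1}^N\Bigl[d\log(1+v_t)+\frac{|\xi_t+e_t|^2}{1+v_t}-|\xi_t|^2\Bigr].\tag{19}$$

Now evaluate (19) in the true process. The vector $e_t$ is a linear function of the seed plus a deterministic linear combination of $\xi_1,\dots,\xi_{t-1}$. Orthogonality of martingale differences gives
$$\mathbb E[\xi_t\cdot e_t]=0,\qquad\mathbb E|e_t|^2\ge(1-\epsilon)dv_t,\qquad\mathbb E|\xi_t|^2\le(1+\epsilon)d.$$
Using $v/(1+v)\le\log(1+v)$, we get
$$\mathbb E\,\iota(\Omega,Y)\ge\frac{(1-2\epsilon)d}2\sum_t\log(1+v_t)\ge\frac{(1-2\epsilon)dN}2\int_{-\pi}^\pi\log f_n\,\frac{d\lambda}{2\pi}.\tag{20}$$
The last step uses the Kolmogorov–Szegő formula: the prediction variance from the infinite past is $\exp\int\log f_n\,d\lambda/2\pi$, and a finite past cannot give a smaller variance.

The tail bounds used for $x_t$ also apply to $e_t$. Hence (19) gives $\mathbb E\,\iota(\Omega,Y)^2=O(N^2)$.

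**The risk.** Apply Lemma 3 to one block, treating the earlier history as part of $\Xi$, with
$$J=\tfrac12+\tfrac12\exp\iota\bigl(\Omega,\phi(z_1),\dots,\phi(z_N)\bigr).$$
On $\mathcal G$ we have $\phi(Z_t)=Y_t$. Thus $\log J\ge\mathbf 1_{\mathcal G}\,\iota(\Omega,Y)-\log2$. By Cauchy–Schwarz, the total risk of the block is at least the right side of (20) minus $O(1)$.

It remains to evaluate the integral. By (2), $f_n(\omega/n)$ converges locally uniformly to
$$f^\beta(\omega)=\frac{S+|s+\beta+U|^2}{\omega^2+\beta^2}.$$
By (6) and the triangle inequality, the numerator is at least $(c-\beta)^2$. Also, $f_n(\omega/n)-1=O(\omega^{-2})$ for $|\omega|>c$, uniformly in $n$ and $\beta$. Dominated convergence gives
$$n\int_{-\pi}^\pi\log f_n\,\frac{d\lambda}{2\pi}\to\langle\log f^\beta\rangle.$$
Near the origin, $|\log f^\beta|=O(1+|\log|\omega||)$ uniformly in $\beta$. So (6) and (9) give $\langle\log f^\beta\rangle\to\sigma_k$ as $\beta\to0$.

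Summing over complete blocks, every learner has
$$\mathcal L_T\ge(1-2\epsilon-o(1))\,\frac d{2n}\,\langle\log f^\beta\rangle$$
against an environment in the class (18). Replace $\delta$ by $\delta/(1+C\epsilon)$, and then let $\epsilon,\beta\to0$. This gives the lower bound with constant $\sigma_k$. ∎

### A.5 Proof of Theorem 3 (Upper bound)

In this subsection $C$ denotes absolute constants. Fix $\epsilon\le1/20$ and an atlas with radii at most $\epsilon/8$. Put $R=(2d\delta)^{1/3}$ and $\zeta=\sqrt\epsilon\,R$.

**The advised forecaster.** The forecaster holds a chart, an estimate $\hat x_t\in\mathbb B$, and a scale $w_t$ in the grid $\{\zeta(1+\epsilon/2)^j:j\ge0\}$. It forecasts $P_{\hat x_t}$.

At time 1, and whenever the state leaves the current chart, the adviser orders a *restart*. It names a chart whose inner half contains the state, and a grid point $\hat x_t$ within $\zeta$ of $x_t=m(\theta_t)$. The scale is reset to $\zeta$.

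After any restart, write
$$e_t=x_t-\hat x_t,\qquad v_t=\sqrt{|e_t|^2+\zeta^2},\qquad y_t=v_t/w_t,\qquad M_t=\max(v_t,w_t).$$
If $|y_t-1|>\epsilon$, the adviser orders a *rescale* with probability $\chi_t=8M_t^2/(\epsilon^2d)$, which is at most one for small $\delta$. A rescale keeps $\hat x_{t+1}=\hat x_t$ and sets $w_{t+1}$ to the largest grid value not exceeding $v_t$.

In every round without a rescale, the forecaster keeps its scale and takes the step
$$\hat x_{t+1}=\Pi\bigl(\hat x_t+\kappa_t(\phi(Z_t)-\hat x_t)\bigr),\qquad\kappa_t=w_t^2/d.$$

**The potential.** Let $f(y)=(1+y^2)/2$ for $y\le1+\epsilon$, continued linearly with slope $1+\epsilon$. Define
$$\Lambda(e,w)=w\,f\Bigl(\frac{\sqrt{|e|^2+\zeta^2}}w\Bigr).$$
As a function of $e$, it increases with $|e|$, is $(1+\epsilon)$-Lipschitz, and has a $1/w$-Lipschitz gradient.

We first bound its expected change with $x_t$ held fixed, omitting the index $t$. In a step, $\phi(Z)-\hat x$ has conditional mean $e$ and mean square at most $(1+2\epsilon)d$. Projection only reduces the error. Since $f'(y)\le y$, the expected change in a step is at most
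$$-\kappa f'(y)\frac{|e|^2}v+\frac{\kappa^2(1+2\epsilon)d}{2w}\le\frac{w^3}d\Bigl(\frac12+\epsilon-yf'(y)\Bigr)+\frac{w\zeta^2}d.\tag{21}$$

Suppose $|y-1|\le\epsilon$. Then $yf'(y)\ge1-2\epsilon$ and $w^3\ge(1-3\epsilon)M^3$. So (21) is at most
$$-\frac{(1-9\epsilon)M^3}{2d}+\frac{M\zeta^2}d.\tag{22}$$

Suppose instead that $|y-1|>\epsilon$. Before a rescale,
$$\Lambda-v=w\bigl(f(y)-y\bigr)\ge\frac{\epsilon^2M}{2(1+\epsilon)}.$$
After a rescale, $y\in[1,1+\epsilon/2]$, so $\Lambda-v\le\epsilon^2M/8$. A rescale thus lowers $\Lambda$ by at least $\epsilon^2M/4$, and contributes at most $-2M^3/d$ in expectation. A step contributes at most $M^3/d+M\zeta^2/d$ by (21). Hence (22) bounds the expected change in this case too.

**Summation.** A move of the environment within the chart raises $\Lambda$ by at most $(1+\epsilon)^2d_F(\theta_t,\theta_{t+1})$. A restart leaves $\Lambda\le2\zeta$, and there are at most $1+\mathcal A_T/r_0$ restarts. Put $\bar M^3=T^{-1}\sum_t\mathbb EM_t^3$. Since $\Lambda\ge0$, summing (22) and applying Hölder's inequality gives
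$$(1-9\epsilon)\bar M^3\le2\epsilon R^2\bar M+\bigl((1+\epsilon)^2+o(1)\bigr)R^3.$$
Therefore $\bar M\le(1+C\epsilon)R$ for small $\delta$. By Lemma 1(3), the advised forecaster has risk at most $(1+C\epsilon)R^2/2$.

**The cost of advice.** Each symbol has a restart part and a rescale part, which are independent under the prior.

The prior restarts with probability $\delta$, uniformly over the $O(\zeta^{-d})$ choices of chart and point. This part costs $O(\delta\log(1/\delta))=o(R^2)$ per round.

The prior rescales with probability $\chi_0=8\zeta^2/(\epsilon^2d)$. Given a rescale, it assigns the grid value $w$ probability $\frac\epsilon{2+\epsilon}\cdot\frac\zeta w$. Since $\chi_0\le\chi_t$ and $\chi_0\le1/2$ for small $\delta$, the cost of this part in round $t$ is at most
$$\chi_t\log\frac{\chi_t}{\chi_0}+2\chi_0+\chi_t\log\frac{3M_t}{\epsilon\zeta}\le\frac{CM_t^2}{\epsilon^2d}\Bigl(\log\frac1\epsilon+\frac{M_t}R\Bigr).$$
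The bound on $\bar M$ and Lemma 2 now give a learner with
$$\mathcal L_T\le\frac{R^2}2\Bigl(1+C\epsilon+\frac{C\log(1/\epsilon)}{\epsilon^2d}+o(1)\Bigr).$$
Taking $\epsilon=\frac1{20}(d^{-1}\log2d)^{1/3}$ completes the proof. ∎
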